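\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\W}{\mathbf{W}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Partitioning Beyond Scores: A Threshold of One Half\\ and an Approximation Scheme for Every Fixed Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to divide users into groups of size $k$ so as to maximize the average compatibility within groups. Rajkumar, Mukherjee and Tulabandhula solved this problem for compatibility matrices of rank one. They left low rank matrices open, and their hardness factor for general matrices tends to $1$ as the instance grows. We address both cases. For general matrices and every large fixed $k$, we prove that a $(\frac12+\epsilon)$ approximation is NP-hard, even when the users can be divided into perfectly compatible groups. The constant is sharp: $\frac12$ is achievable on those instances, and on all instances if groups may have fewer than $k$ members. With arbitrary weights and groups of exactly $k$ members we achieve $0.45$. We then show that low rank removes this barrier. For nonnegative symmetric matrices of any fixed rank, positive semidefinite or not, we give an efficient polynomial time approximation scheme in which both the size and the number of groups are part of the input. The problem is strongly NP-hard already at rank two, so there is no fully polynomial scheme unless $P=NP$.
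\end{abstract}

\section{Introduction}

A ridesharing service filling its vehicles and an instructor forming project teams face the same problem. Every pair of people has a compatibility, groups have a prescribed size $k$, and one wants compatible people to end up together. Rajkumar, Mukherjee and Tulabandhula \cite{rmt} formalized this through the \emph{happiness} of a group, which is its average pairwise compatibility. The first of their objectives, and the subject of this paper, is the average happiness of the groups (AoA).

Their results concern two extremes. If each user has one score and compatibilities are products of scores, then grouping users in sorted order is optimal. If compatibilities are arbitrary, it is NP-hard to beat the factor $1-1/(\binom k2 m)$, where $m$ is the number of groups. This leaves two questions. First, how much of the optimal happiness can be obtained efficiently when nothing is assumed? Their bound does not exclude an approximation scheme, while the guarantees stated in the literature for this problem decay like $1/k$ \cite{fk,levinger}. Second, is it essential that a user has only one score? The conclusion of \cite{rmt} raises the case of several features per user, that is, of low rank matrices, where the sorting argument no longer applies.

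\begin{center}\textbf{Our Contributions}\end{center}
\begin{itemize}
\item For every $\epsilon>0$ and all sufficiently large $k$, it is NP-hard to approximate AoA within $\frac12+\epsilon$. This holds for $0/1$ compatibilities that admit a perfect grouping. It also holds for the objective of maximizing the happiness of the least happy group (Theorem~\ref{thm:hard}).
\item For every fixed $k$, the factor $\frac12$ is achievable on such perfect instances. It is also achievable for arbitrary weights when $k$ is only an upper bound on group size (Theorems~\ref{thm:cap} and~\ref{thm:perfect}). In both settings the best polynomial time ratio therefore tends to exactly $\frac12$ as $k$ grows, unless $P=NP$.
\item For arbitrary weights and exact sizes we achieve $0.43$ for every fixed $k$, and $0.45$ for $k\ge200$ (Theorem~\ref{thm:exact}). We do not close the gap to $\frac12$ in this setting.
\item For every fixed rank, AoA has an efficient polynomial time approximation scheme (EPTAS), with no restriction on $k$ or $m$ (Theorem~\ref{thm:rank}). Rank two is already strongly NP-hard (Theorem~\ref{thm:ranktwo}).
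\end{itemize}
Table~\ref{tab} collects these results.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Compatibilities} & \textbf{Algorithm} & \textbf{Hardness}\\\hline
Rank one \cite{rmt} & exact & \\\hline
Fixed rank $d\ge2$, arbitrary $k$ & EPTAS & no FPTAS\\\hline
General, groups of size at most $k$ & $1/2$ & $1/2+\epsilon$\\\hline
Perfect instances, groups of size $k$ & $1/2$ & $1/2+\epsilon$\\\hline
General, groups of size $k$ & $0.45$ & $1/2+\epsilon$\\\hline
\end{tabular}
\caption{Approximability of AoA. In the last three rows, $k$ is a large constant.}
\label{tab}
\end{table}

\section{Related Work}

Partitioning a graph into parts of bounded size while keeping as much edge weight as possible was shown to be NP-hard by Hyafil and Rivest \cite{hr}. Matching based algorithms give ratios of about $1/k$, both for exact sizes \cite{fk} and for bounded sizes \cite{levinger}, and the ratio $\frac12$ was known for $k=3,4$ \cite{fgk}. Viewing the problem as weighted $k$-set packing gives $(4-o(1))/k$ by the recent algorithm of Hajiaghayi and Mittal \cite{hm}. A better bound is implicit in Feige et al.\ \cite{mph}. The value of the best $k$-subset of a bundle is an MPH-$2$ valuation, so their theorem yields $\frac13$ for fixed $k$. This is the best earlier guarantee for large $k$ that we know of.

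Our reduction uses the partition systems from Feige's hardness proof for maximum coverage \cite{feige} and Khot's smooth Label Cover \cite{khot}. The idea of exploiting the entire coverage curve $1-e^{-t}$ is due to Feige, Lov\'asz and Tetali \cite{flt}. In covering problems, however, a solution may only use sets from a given list. Here \emph{every} set of $k$ users is allowed, and a group can be happy without containing any large listed set. The new step is to arrange that every group decomposes, up to a small error, into pieces of listed sets (Lemma~\ref{lem:pieces}).

The algorithms of Section~\ref{sec:general} adapt known ideas. Their rounding is that of Kleinberg and Tardos \cite{kt}, which Abraham et al.\ \cite{abdr} used for pairwise complements without size limits. The algorithm for perfect instances is a variant of the greedy method for maximum edge clique partition \cite{dessmark}.

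Low rank is known to help for permanents and tours \cite{barvinok}, for bilinear assignment \cite{custic}, and for convex partition problems with a fixed number of parts \cite{hor}. In AoA the number of parts grows, so the objective does not have bounded rank as a function of the assignment, and it need not be convex. Our scheme overcomes this by finding one norm for each scale of group values. The determinant doubling argument used to list these norms is modelled on the barycentric spanners of Awerbuch and Kleinberg \cite{ak}.

\section{Preliminaries}

There are $n=mk$ users, where $k\ge2$, and a symmetric matrix $\W$ of nonnegative rational compatibilities. For $S\subseteq[n]$ let
\[F(S)=\sum_{i,j\in S}W_{ij}.\]
As in \cite{rmt}, the sum is over ordered pairs and includes $i=j$, and the happiness of a group of size $k$ is $F(S)/k^2$. The value of a partition $\Pi$ is $\val(\Pi)=\sum_{S\in\Pi}F(S)$. A \emph{$k$-partition} consists of $m$ groups of size $k$. A \emph{capacitated partition} consists of any number of groups of size at most $k$.

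\medskip\noindent\textbf{Problem Definition:} \emph{AoA asks for a $k$-partition of maximum value, and capacitated AoA for a capacitated partition of maximum value. MoA asks for a $k$-partition maximizing the smallest happiness of a group.}
\medskip

We write $\OPT$ for the optimal value. Capacitated AoA is the problem called MaxUtil in \cite{levinger}. It is the special case of AoA obtained by adding enough dummy users whose compatibilities are zero. An instance is \emph{perfect} if $\W$ is a $0/1$ matrix and some $k$-partition has value $mk^2$. Since $F$ is monotone, at most $m$ disjoint sets of size at most $k$ can always be completed to a $k$-partition without losing value.

\section{General Compatibility Matrices}
\label{sec:general}

\begin{thm}\textbf{(Hardness of Beating One Half)}
\label{thm:hard}
For every $\epsilon>0$ and every sufficiently large $k$, it is NP-hard to distinguish perfect instances from $0/1$ instances in which every capacitated partition has value at most $(\frac12+\epsilon)mk^2$. Hence, unless $P=NP$, none of AoA, capacitated AoA and MoA can be approximated in polynomial time within any constant factor above $\frac12$ for all fixed $k$.
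\end{thm}

The statement about MoA follows from the first sentence because the smallest happiness is at most the average.

A Label Cover instance consists of a simple biregular bipartite graph on $U\cup V$, label sets $\Sigma_U,\Sigma_V$, and a map $\pi_{vu}:\Sigma_V\to\Sigma_U$ for each edge. A labeling $\sigma$ satisfies the edge $vu$ if $\pi_{vu}(\sigma(v))=\sigma(u)$. We use the following consequence of the PCP theorem and parallel repetition \cite{almss,raz,feige}. For every $\delta>0$ there are fixed label sets and fixed degrees for which it is NP-hard to distinguish \textsc{Yes} instances, where some labeling satisfies all edges, from \textsc{No} instances, where every labeling satisfies at most a $\delta$ fraction. The order of quantifiers in the next lemma matters, so we include its standard proof, following \cite{khot}.

\begin{lemma}
\label{lem:smooth}
For every $\delta$ there is $b$ such that for every $J$ there is $R$ such that, for every $D_0$, the above problem is NP-hard on instances with fixed degrees and the following properties.
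\begin{enumerate}
\item[(a)] Each label has at most $b$ preimages under each $\pi_{vu}$.
\item[(b)] For each $v$ and $\alpha\ne\alpha'$, at most a $1/J$ fraction of the neighbors $u$ of $v$ have $\pi_{vu}(\alpha)=\pi_{vu}(\alpha')$.
\item[(c)] Both label sets have size at most $R$, and the degree $D$ of the vertices of $U$ is at least $D_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with a hard instance on $U_0\cup V_0$ and let $b=|\Sigma_{V_0}|$. Put $V=V_0^J$. The neighbors of a tuple are the tuples obtained by replacing one coordinate by one of its neighbors in $U_0$. Labels are tuples of labels. The constraint is the original one in the replaced coordinate and equality in the others. This gives (a). It also gives (b), since two labels that differ in a coordinate can collide only when that coordinate is replaced.

A satisfying labeling lifts coordinatewise. Conversely, fixing the replaced position and all other coordinates divides the edges into copies of the original instance, so soundness is preserved. Finally, replace each vertex of $V$ by $D_0$ twins. This changes neither the optimal fraction of satisfied edges, nor the label sets, nor (a) and (b).
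\end{proof}

\paragraph{The construction.}
Fix a small $\eta>0$. Apply Lemma~\ref{lem:smooth} with
\[\delta=\eta^3,\qquad J\ge 2b^4/\eta^3,\qquad D_0\ge 1+J+R^6/\eta^2 .\]
Let $q\ge1/\eta$ be an integer to be chosen later. The users are the triples $(u,\phi,z)$, where $u\in U$, $z\in[q]$, and $\phi$ is an injective map from $\Sigma_U$ to the neighborhood $N(u)$. For $v\in V$ and $\alpha\in\Sigma_V$ define the \emph{canonical set}
\[K(v,\alpha)=\{(u,\phi,z): u\in N(v),\ \phi(\pi_{vu}(\alpha))=v\},\]
and let $Z_v=\bigcup_\alpha K(v,\alpha)$. Set $W_{xy}=1$ if $x=y$ or some canonical set contains both $x$ and $y$, and $W_{xy}=0$ otherwise.

For each $u\in N(v)$, the set $K(v,\alpha)$ contains a $1/D$ fraction of the users with first coordinate $u$. So all canonical sets have the same size $\kappa=q\kappa_1$, where $\kappa_1$ is a constant, and there are $m\kappa$ users, where $m=|V|$. If $\sigma$ satisfies every edge, then $(u,\phi,z)\in K(v,\sigma(v))$ exactly when $v=\phi(\sigma(u))$. In that case the sets $K(v,\sigma(v))$ partition the users.

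We need three facts about overlaps.
\begin{enumerate}
\item[(O1)] A user lies in at most $R$ of the sets $Z_v$. For each $v$, it lies in at most $b$ of the sets $K(v,\alpha)$, by (a) and the injectivity of $\phi$.
\item[(O2)] If $v\ne v'$, then $|K(v,\alpha)\cap K(v',\alpha')|\le\kappa/(D-1)$. Indeed, given that a random $\phi$ sends one label to $v$, it sends a specified label to $v'$ with probability at most $1/(D-1)$. Hence $|Z_v\cap Z_{v'}|\le R^2\kappa/(D-1)$.
\item[(O3)] Canonical sets with different indices share at most $\kappa/J$ users. For $v\neq v'$ this follows from (O2). For $v=v'$ it follows from (b) and injectivity.
\end{enumerate}

\begin{lemma}\textbf{(Groups Decompose into Pieces)}
\label{lem:pieces}
Every set $T$ of at most $\kappa$ users has disjoint subsets $P_1,P_2,\dots$, each contained in a canonical set, such that $F(T)\le\sum_i|P_i|^2+6\eta\kappa^2$.
\end{lemma}

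\begin{proof}
Call $v$ \emph{popular} if $|T\cap Z_v|\ge\eta\kappa/R$. By (O1), $\sum_v|T\cap Z_v|\le R\kappa$. So there are at most $R^2/\eta$ popular vertices. Moreover, the canonical sets of unpopular vertices account for at most $(\eta\kappa/R)\cdot R\kappa=\eta\kappa^2$ ordered pairs of $T$.

By inclusion and exclusion and (O2),
\[\sum_{v\text{ popular}}|T\cap Z_v|\le\kappa+\Big(\frac{R^2}{\eta}\Big)^2\frac{R^2\kappa}{D-1}\le2\kappa .\]
By (O1), the sum of $|T\cap K(v,\alpha)|$ over popular $v$ and all $\alpha$ is therefore at most $2b\kappa$. Call such a set \emph{large} if it meets $T$ in at least $\eta\kappa/b$ users. Those that are not large account for at most $2\eta\kappa^2$ ordered pairs.

There are at most $2b^2/\eta$ large sets. By (O3), the number of users in two or more of them is at most $\frac12(2b^2/\eta)^2\kappa/J\le\eta\kappa$. These users occur in at most $2\eta\kappa^2$ ordered pairs of $T$. For each large set, form a piece from the members of $T$ that lie in it and in no other large set. Every compatible pair not yet counted is inside a piece or on the diagonal, and the diagonal contributes at most $\kappa\le\eta\kappa^2$.
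\end{proof}

\begin{lemma}\textbf{(Coverage)}
\label{lem:cover}
In a \textsc{No} instance, any family of at most $tm$ canonical sets covers at most $(1-e^{-t}+3\eta)m\kappa$ users.
\end{lemma}

\begin{proof}
We may assume $t\le1/\eta$, since otherwise $e^{-t}\le\eta$. Let $A_v$ be the set of labels $\alpha$ for which $K(v,\alpha)$ is in the family, so that $\E_v|A_v|\le t$. For $\beta\in\Sigma_U$ let $p_u(\beta)$ be the fraction of $v\in N(u)$ with $\beta\in\pi_{vu}(A_v)$. Put $p_u=\max_\beta p_u(\beta)$ and $\lambda_u=\sum_\beta p_u(\beta)$. By biregularity, $\E_u\lambda_u\le t$.

Label each $u$ by a maximizing $\beta$, and each $v$ by a random member of $A_v$ (arbitrarily if $A_v$ is empty). At most an $\eta$ fraction of the edges have $|A_v|>\eta^{-2}$. So the expected fraction of satisfied edges is at least $\eta^2(\E_up_u-\eta)$. As this is at most $\delta=\eta^3$, we get $\E_up_u\le2\eta$.

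The user $(u,\phi,z)$ is uncovered exactly when $\beta\notin\pi_{\phi(\beta)u}(A_{\phi(\beta)})$ for all $\beta$. If the values of $\phi$ were independent and uniform in $N(u)$, this would have probability $\prod_\beta(1-p_u(\beta))$. Conditioning on injectivity changes the probability by at most $R^2/D\le\eta$. Next,
\[\prod_\beta(1-p_u(\beta))\ge e^{-\lambda_u}-p_u .\]
This is clear if $p_u=1$. Otherwise the product is at least $y=e^{-\lambda_u/(1-p_u)}$, and the weighted AM--GM inequality gives $e^{-\lambda_u}=y^{1-p_u}\le y+p_u$. Averaging over $u$ and applying Jensen's inequality, the uncovered fraction is at least $e^{-t}-3\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Given a large $k$, write $k=q\kappa_1+r$ with $0\le r<\kappa_1$, and use this $q$ in the construction. Add $rm$ \emph{universal} users who are compatible with everyone. There are now $mk$ users, and the reduction takes polynomial time because all parameters are constants. A \textsc{Yes} instance becomes a perfect instance, by adding $r$ universal users to each $K(v,\sigma(v))$.

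Consider a capacitated partition arising from a \textsc{No} instance. Merging groups never lowers the value, so we may assume that no two groups fit together. Then there are at most $2m$ groups. Delete the universal users, and at most $r$ further users from each group, so that all groups have size at most $\kappa$. This deletes at most $3rm$ users and loses at most $6rmk$ in value. Apply Lemma~\ref{lem:pieces} to every group, and let $y_1\kappa,y_2\kappa,\dots$ be the sizes of all the resulting pieces. The pieces are disjoint and $0\le y_i\le1$.

Fix $x\in(0,1]$ and suppose that exactly $tm$ pieces have $y_i>x$. By Lemma~\ref{lem:cover},
\[\sum_i(y_i-x)^+\le m(1-e^{-t}+3\eta-tx)\le m(1-x+x\ln x+3\eta),\]
since the middle expression is largest at $t=-\ln x$. Using $y^2=2\int_0^1(y-x)^+dx$, we obtain
\[\sum_iy_i^2\le2m\int_0^1(1-x+x\ln x+3\eta)\,dx=\Big(\frac12+6\eta\Big)m .\]
The original partition therefore has value at most
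\[\Big(\frac12+6\eta\Big)m\kappa^2+2m\cdot6\eta\kappa^2+6rmk\le\Big(\frac12+18\eta+\frac{6\kappa_1}{k}\Big)mk^2 .\]
Take $\eta=\epsilon/36$ and $k\ge12\kappa_1/\epsilon$.
\end{proof}

\subsection{Algorithms Attaining One Half}

In the rest of this section $k$ is fixed, so all sets of at most $k$ users can be listed in polynomial time. We use the configuration LP
\begin{equation}
\label{eq:lp}
\max\sum_Sx_SF(S)\quad\text{subject to}\quad\sum_{S\ni i}x_S=1\ \ (i\in[n]),\qquad x\ge0,
\end{equation}
where $S$ ranges over the allowed groups. For an optimal solution, write $x_{ij}=\sum_{S\ni i,j}x_S$. Then $\sum_{i,j}x_{ij}W_{ij}\ge\OPT$.

\begin{thm}\textbf{(Capacitated Groups)}
\label{thm:cap}
For every fixed $k$, capacitated AoA has a deterministic polynomial time $\frac12$ approximation.
\end{thm}

\begin{proof}
Let $Y$ be the set of unassigned users, initially $[n]$. Put $g_Y(i)=\sum_{j\in Y}x_{ij}W_{ij}$ and $\Phi(Y)=\sum_{i\in Y}g_Y(i)$. Then
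\[\sum_Sx_SF(S\cap Y)=\Phi(Y)=\sum_Sx_S\sum_{i\in S\cap Y}g_Y(i).\]
So, while $Y\neq\emptyset$, some nonempty $P=S\cap Y$ satisfies $F(P)\ge\sum_{i\in P}g_Y(i)$. Make $P$ a group and remove it from $Y$. This lowers $\Phi$ by at most $2\sum_{i\in P}g_Y(i)\le2F(P)$. Summing over all steps gives $2\val\ge\Phi([n])\ge\OPT$.
\end{proof}

\begin{thm}\textbf{(Perfect Instances)}
\label{thm:perfect}
For every fixed $k$, given a perfect instance, one can find in polynomial time a $k$-partition of value at least $mk(k+1)/2$.
\end{thm}

\begin{proof}
Start with $m$ empty groups of $k$ seats. Let $Y$ be the set of unseated users and $h=\lceil|Y|/m\rceil$. Some group of the perfect partition has at least $h$ members in $Y$, so exhaustive search finds $h$ mutually compatible users in $Y$. There are $|Y|$ empty seats in total, so some group has room for them. Seat them there and repeat.

Number the users in reverse order of seating. User $j$ is seated as part of a mutually compatible set of size at least $\lceil j/m\rceil$. The value is thus at least $\sum_{j=1}^{mk}\lceil j/m\rceil=mk(k+1)/2$.
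\end{proof}

\subsection{Exact Sizes and Arbitrary Weights}

The groups produced in Theorem~\ref{thm:cap} need not fit into $m$ groups of size $k$. We give the first $m$ of them their own groups and distribute the rest over the empty seats.

\begin{thm}\textbf{(Exact Sizes)}
\label{thm:exact}
For every fixed $k$, AoA has a randomized algorithm, with polynomial expected running time, whose expected ratio is at least $(1-e^{-2})/2>0.43$. For $k\ge200$ the expected ratio is at least $0.45$.
\end{thm}

\begin{proof}
If $m<3000$, solve the instance by enumeration. Otherwise solve \eqref{eq:lp} over sets of size exactly $k$, so that $\sum_Sx_S=m$. Draw $S_1,S_2,\dots$ independently, choosing $S$ with probability $x_S/m$, until all users are covered. Let $P_t=S_t\setminus\bigcup_{t'<t}S_{t'}$, and put $P_1,\dots,P_m$ into separate groups.

The number $L$ of remaining users equals the number of empty seats. Arrange these seats on a cycle, keeping the seats of each group consecutive. List the pieces $P_{m+1},P_{m+2},\dots$ one after another, each in a uniformly random order. Place this list on the cycle with a uniformly random rotation.

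Fix $i\ne j$ with $x_{ij}>0$, and let $y=2-x_{ij}\in[1,2]$. A draw meets $\{i,j\}$ with probability $y/m$. The first such draw contains both users with probability $x_{ij}/y$, independently of its index. That index exceeds $m$ with probability at most $e^{-y}$. Let $\mathcal E$ be the event that $i$ and $j$ lie in the same $P_t$ with $t>m$. Suppose that, given $\mathcal E$, they end in the same group with probability at least $\rho$. Then they share a group with probability at least
\begin{equation}
\label{eq:pair}
x_{ij}\,\frac{1-(1-\rho)e^{-y}}{y}\ \ge\ x_{ij}\,\frac{1-(1-\rho)e^{-2}}{2}.
\end{equation}
Here the fraction decreases in $y$ because $(1+y)e^{-y}\le1$. Diagonal terms are always collected. Taking $\rho=0$ proves the first claim. For the second, it suffices to show that we may take $\rho=0.27$ when $k\ge200$.

Given $\mathcal E$, the first $m$ draws are independent and conditioned to miss $\{i,j\}$. Each contains a given user with probability at most $1/(m-2)$. Hence the conditional mean of $L/n$ is at least $(1-\frac1{m-2})^m\ge0.36$. Changing one draw changes $L/n$ by at most $1/m$. By the bounded differences inequality \cite{mcd}, $L\ge n/3$ with conditional probability at least $1-e^{-2m(0.36-1/3)^2}\ge0.96$.

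Now fix draws for which $\mathcal E$ holds and $L\ge n/3$. Let $G$ be the distance between $i$ and $j$ in the list. The cycle has at most $m$ group boundaries, so the rotation separates $i$ from $j$ with probability at most $Gm/L\le3G/k$. If their piece has size $a\le k$, then for integers $0\le h<a$,
\[\Pr[G>h]=\frac{(a-h)(a-h-1)}{a(a-1)}\le\Big(1-\frac hk\Big)^2 .\]
So $G$ is stochastically dominated by $1+kX$, where $X$ has density $2(1-x)$ on $[0,1]$. The two users stay together with probability at least $\E(1-3X)^+-3/k=\frac8{27}-\frac3k$. Finally, $0.96\,(\frac8{27}-\frac3{200})>0.27$, and with $\rho=0.27$ the right side of \eqref{eq:pair} exceeds $0.45\,x_{ij}$.
\end{proof}

\section{Low Rank Compatibility Matrices}
\label{sec:rank}

We now assume only that $\W$ has rank at most $d$. This includes the model $W_{ij}=\langle\s_i,\s_j\rangle$ with $d$ nonnegative scores per user. It also includes preferences for dissimilar partners, such as squared distances between feature vectors. The group size $k$ is now part of the input.

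\begin{thm}\textbf{(Hardness at Rank Two)}
\label{thm:ranktwo}
AoA is strongly NP-hard for $k=3$ and matrices of rank at most two. In particular, it has no fully polynomial approximation scheme unless $P=NP$.
\end{thm}

\begin{proof}
Take a \textsc{3-Partition} instance \cite{gj}, consisting of integers $s_1,\dots,s_{3m}\in(B/4,B/2)$ with sum $mB$. Let $W_{ij}=B^2-s_is_j>0$. A triple has $F(S)=9B^2-(\sum_{i\in S}s_i)^2$. By convexity, a $3$-partition has value at most $8mB^2$, with equality exactly when every triple sums to $B$. All values are polynomially bounded integers.
\end{proof}

\begin{thm}\textbf{(Approximation Scheme for Every Fixed Rank)}
\label{thm:rank}
Let $d\ge2$ and $\epsilon>0$. Given a nonnegative symmetric matrix of rank at most $d$ and any $k$ dividing $n$, a $k$-partition of value at least $(1-\epsilon)\OPT$ can be found deterministically in time $f(d,\epsilon)\,n^{O(d^2\log d)}$ times a polynomial in the input length, for some function $f$.
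\end{thm}

Rounding all feature vectors to a single grid does not suffice. The optimum may be spread over groups whose values have many different magnitudes. Also, when $\W$ is indefinite, a group of small value may contain very long vectors. We show that all optimal groups of one magnitude are controlled by a single norm, and that the whole sequence of norms can be described with $O(d^2\log d\cdot\log(dn/\epsilon))$ bits.

Assume $\W\ne0$ and scale it so that its largest entry is $1$. Then $\OPT\ge1$. Let $d$ be its exact rank, and assume that $1/\epsilon$ is an integer greater than $7$. Gaussian elimination gives rational vectors $\s_i$ spanning $\mathbb R^d$ and a symmetric bilinear form $Q$ with $W_{ij}=Q(\s_i,\s_j)$. Choose as coordinate basis $d$ of the $\s_i$ whose determinant has the largest absolute value. By Cramer's rule, every $\s_i$ then lies in $[-1,1]^d$. Write $\s(T)=\sum_{i\in T}\s_i$, so that $F(T)=Q(\s(T),\s(T))$.

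Fix an optimal partition $\Pi^*$. Let $\tau_0$ be the least power of two that is at least the largest $F(S)$ with $S\in\Pi^*$. Then $1/n\le\tau_0\le2n^2$ and $\tau_0\le2\,\OPT$. The algorithm tries all $O(\log n)$ possibilities for $\tau_0$. Put $\tau_\ell=2^{-\ell}\tau_0$, and let $L$ be the least index with $\tau_L\le\epsilon/n$. For $0\le\ell\le L$, a group has \emph{level} $\ell$ if $\tau_\ell/2<F(S)\le\tau_\ell$. The groups of $\Pi^*$ without a level have total value at most $\epsilon\,\OPT$.

Let $\theta=\epsilon/(2n^2)$, so that $\theta k\le\tau_L$. Define $B_\ell$ as the convex hull of
\[\{\pm\s(T):\ T\subseteq S\in\Pi^*,\ F(S)\le\tau_\ell\}\ \cup\ \{\pm\theta\s_i:\ i\in[n]\}.\]
These are symmetric convex bodies with $[-k,k]^d\supseteq B_0\supseteq B_1\supseteq\dots\supseteq B_L$.

\begin{lemma}
\label{lem:exchange}
For all $x,y\in B_\ell$ we have $|Q(x,y)|\le2\tau_\ell$.
\end{lemma}

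\begin{proof}
Let $S\ne S'$ be groups of $\Pi^*$, and divide $S\cup S'$ at random into two groups of size $k$. Two distinct users share a group with probability $\frac{k-1}{2k-1}\ge\frac13$. By optimality, $F(S\cup S')/3\le F(S)+F(S')$. Expanding the left side gives
\[Q(\s(S),\s(S'))\le F(S)+F(S').\]
Since $\W$ is nonnegative, $0\le Q(\s(T),\s(T'))\le2\tau_\ell$ whenever $T$ and $T'$ are subsets of groups of value at most $\tau_\ell$, whether the same group or not. A pair of generators involving some $\theta\s_i$ has $|Q|\le\theta k\le\tau_\ell$. The bound extends to the convex hull by bilinearity.
\end{proof}

The bodies $B_\ell$ depend on the unknown optimum. There are $L+1$ of them, and guessing each separately would take superpolynomial time. The next lemma uses the fact that they are nested.

\begin{lemma}\textbf{(Few Sequences of Norms)}
\label{lem:norms}
Let $\Gamma=32d^2$. Without knowing $\Pi^*$, one can list $(dn/\epsilon)^{O(d^2\log d)}$ sequences of norms $\|\cdot\|_0,\dots,\|\cdot\|_L$, each norm being the maximum absolute value of $d$ independent rational linear forms, so that one of the sequences satisfies, for every $\ell$,
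\begin{equation}
\label{eq:norm}
\|x\|_\ell\le1\quad(x\in B_\ell),\qquad |Q(x,y)|\le\Gamma\tau_\ell\|x\|_\ell\|y\|_\ell\quad(x,y\in\mathbb R^d).
\end{equation}
\end{lemma}

\begin{proof}
Let $B_\ell^\circ$ be the set of linear forms with absolute value at most $1$ on $B_\ell$. These sets increase with $\ell$. We describe a process that maintains a basis $f_1,\dots,f_d\in B_\ell^\circ$, starting with $\ell=0$ and $f_r(x)=x_r/k$.

Suppose $B^\circ_\ell$ contains a form $\sum_rz_rf_r$ with $\max_r|z_r|>4$. Scale it down so that the maximum is $4$, attained at $r_0$. Let $z'_r$ be a nearest multiple of $1/d$ to $z_r/2$. On $B_\ell$, the form $g=\sum_rz'_rf_r$ has absolute value at most $\frac12+d\cdot\frac1{2d}=1$. Replace $f_{r_0}$ by $g$. As $|z'_{r_0}|=2$, this doubles the absolute determinant of the basis.

If there is no such form, define $\|x\|_\ell=\max_r|f_r(x)|$ and move to level $\ell+1$ with the same basis. The first part of \eqref{eq:norm} is immediate. If $\|x\|_\ell\le1$, then $|g(x)|\le4d$ for all $g\in B_\ell^\circ$, and hence $x\in4dB_\ell$ by the separation theorem. Lemma~\ref{lem:exchange} now gives the second part.

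Every $B_\ell$ contains $\theta$ times each coordinate vector. So the determinant, which starts at $k^{-d}$, never exceeds $d!\,\theta^{-d}$ in absolute value. Over all levels together, there are thus at most $\log_2(d!\,(k/\theta)^d)$ replacements. Each is specified by $r_0$ and $z'$, for which there are at most $d(4d+1)^d$ choices. The process is therefore described by a word of length $O(d\log(dn/\epsilon))$, whose letters are these choices and one letter meaning ``next level''. List all such words.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
The algorithm tries all the guesses described here and returns the best partition found. We analyze the run in which the guesses are correct, so that \eqref{eq:norm} holds.

\medskip\noindent\textbf{Types.}
Call $k$ \emph{small} if $k<4/\epsilon^3$ and \emph{large} otherwise. Put $p=k$ in the small case and $p=1$ in the large case. Let $\gamma=\epsilon/(20\Gamma)$. The \emph{grid} of level $\ell$ consists of the points at which the $d$ forms defining $\|\cdot\|_\ell$ all take values in $(\gamma/p)\mathbb Z\cap[-1,1]$. Every point of $B_\ell$ is within distance $\gamma/p$ of the grid in this norm.

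A \emph{type} is a tuple $t=(\ell;c_1,\dots,c_p)$ consisting of a level and $p$ points of its grid. Set
\[c(t)=c_1+\dots+c_p,\qquad w_t=Q(c(t),c(t))-5\Gamma\gamma\tau_\ell .\]
We retain only types with $\|c(t)\|_\ell\le2$ and $0\le w_t\le\tau_\ell$. Each level has at most $\Lambda=(2p/\gamma+1)^{dp}$ types, a number bounded in terms of $d$ and $\epsilon$. Whenever $\|c(t)\|_\ell\le2$, \eqref{eq:norm} gives
\begin{equation}
\label{eq:worth}
\|x-c(t)\|_\ell\le\gamma\quad\Longrightarrow\quad w_t\le Q(x,x)\le w_t+10\Gamma\gamma\tau_\ell .
\end{equation}

Give each group $S\in\Pi^*$ of level $\ell$ a type as follows. If $k$ is small, round its $k$ vectors separately to the grid. If $k$ is large, round $\s(S)$. In both cases $\|\s(S)-c(t)\|_\ell\le\gamma$, and so $\|c(t)\|_\ell\le2$. By \eqref{eq:worth} and $F(S)>\tau_\ell/2$, we have $(1-\epsilon)F(S)\le w_t\le F(S)$, so the type is retained. If $N_t^*$ groups receive type $t$, then
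\[\sum_tw_tN^*_t\ge(1-\epsilon)^2\,\OPT .\]

\noindent\textbf{The linear program.}
We use nonnegative variables $N_t$ and $y_{itr}$, for users $i$, types $t$ and $r\in[p]$. Maximize $\sum_tw_tN_t$ subject to $\sum_tN_t\le m$, to $\sum_{t,r}y_{itr}\le1$ for each $i$, and to the following constraints for each type $t=(\ell;c_1,\dots,c_p)$:
\begin{align*}
k\text{ small:}&\quad \sum_iy_{itr}=N_t\ \text{ for each } r,\qquad y_{itr}=0\ \text{ unless }\|\s_i-c_r\|_\ell\le\gamma/k;\\
k\text{ large:}&\quad \sum_iy_{it1}\le kN_t,\qquad\Big\|\sum_iy_{it1}\s_i-N_tc(t)\Big\|_\ell\le\gamma N_t .
\end{align*}
The last condition amounts to $2d$ linear inequalities.

Let $\ell_0=\lceil\log_2(4\Lambda/\epsilon)\rceil$. For each type of level $\ell<\ell_0$, guess $\min(N_t^*,1/\epsilon)$. Add the constraint $N_t=N^*_t$ if $N^*_t<1/\epsilon$, and the constraint $N_t\ge1/\epsilon$ otherwise. The number of these guesses depends only on $d$ and $\epsilon$. The partition $\Pi^*$ supplies a feasible solution with $N=N^*$.

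Solve the program and create $\lfloor N_t\rfloor$ groups of each type $t$, which is at most $m$ groups in all. For $\ell<\ell_0$, rounding down loses at most an $\epsilon$ fraction of $w_tN_t$. Over all other levels it loses at most $\sum_{\ell\ge\ell_0}\Lambda\tau_\ell\le\epsilon\,\OPT$. Hence
\begin{equation}
\label{eq:floor}
\sum_tw_t\lfloor N_t\rfloor\ge(1-4\epsilon)\,\OPT .
\end{equation}

\noindent\textbf{Filling the groups when $k$ is small.}
Assign the fraction $y_{itr}/N_t$ of user $i$ to seat $r$ of each created group of type $t$. This is a fractional bipartite matching that fills every seat. So there is an integral matching filling every seat, with the same or smaller support. A resulting group $S$ of type $t$ has $\|\s(S)-c(t)\|_\ell\le\gamma$, and therefore $F(S)\ge w_t$ by \eqref{eq:worth}.

\medskip\noindent\textbf{Filling the groups when $k$ is large.}
For a created group $g$ of type $t$, put $\xi_{ig}=y_{it1}/N_t$. Then $\sum_g\xi_{ig}\le1$ and $\sum_i\xi_{ig}\le k$. Applying \eqref{eq:worth} to $x=\sum_i\xi_{ig}\s_i$ gives
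\[\sum_{i,j}\xi_{ig}\xi_{jg}W_{ij}\ge w_t .\]
Independently for each user $i$, send $i$ to at most one group, choosing $g$ with probability $(1-\epsilon)\xi_{ig}$. Then empty every group that has more than $k$ members.

Condition on $i$ and $j$, possibly equal, being sent to $g$. The number of other users sent there has mean at most $(1-\epsilon)k$ and variance at most $k$. The group is emptied only if this number is at least $k-1$, and so exceeds its mean by at least $\epsilon k/2$. By Chebyshev's inequality this has probability at most $4/(\epsilon^2k)\le\epsilon$. Thus $i$ and $j$ both remain in $g$ with probability at least $(1-\epsilon)^3\xi_{ig}\xi_{jg}$. For $i=j$ this uses $\xi_{ig}\ge\xi_{ig}^2$. As $\W$ is nonnegative, the expected value of the group is at least $(1-\epsilon)^3w_t$.

The expected total value, given any partial list of choices, can be computed in polynomial time, since it involves only distributions of sums of independent Bernoulli variables. The method of conditional expectations therefore makes this step deterministic.

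\medskip
In both cases, complete the groups to a $k$-partition. By \eqref{eq:floor} its value is at least $(1-7\epsilon)\OPT$. The running time is the number of guesses times a polynomial, which is within the stated bound by Lemma~\ref{lem:norms}. Rescaling $\epsilon$ finishes the proof.
\end{proof}

\section{Conclusions}

A single score per user makes average happiness exactly optimizable. With any fixed number of features it can be NP-hard to optimize, but it can be approximated arbitrarily well for every group size. Without structure, one half is a barrier for large groups, and it is the exact limiting threshold for capacitated groups and for perfect instances.

For arbitrary weights and exact sizes, the limiting ratio lies between $0.45$ and $\frac12$, and we leave its value open. Theorem~\ref{thm:rank} concerns the objective of \cite{rmt}, which includes the diagonal of $\W$, and it assumes that $\W$ is given. It would be interesting to treat the three other objectives of \cite{rmt} at fixed rank, and to combine the scheme with learning $\W$ from noisy group feedback.

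\end{document}
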